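\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lc}{L_{\mathsf{cost}}}
\newcommand{\Lce}{L_{\mathsf{ce}}}
\newcommand{\CL}{C_{\mathsf{Loja}}}

\title{A Short Proof of Logarithmic Regret for Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

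\begin{document}
\maketitle

\begin{abstract}
Wang, Lee, Ziemann and Matni (2025) showed that certainty equivalent control, with the model refined by one gradient step per episode, has logarithmic regret on a smooth nonlinear system whose optimal policy is persistently exciting. Their argument takes six lemmas and imports two more, one on nonlinear least squares and one on the cost of certainty equivalence. We prove the theorem with three short lemmas and a telescoping sum, using only textbook facts. The algorithm is unchanged, and so are the rates in the number and length of the episodes. The proof needs two derivatives of the dynamics instead of four and allows every Lojasiewicz exponent in $(0,1/2]$. We also show that some regularity of the costs in the input is necessary. The original proof inherits such a condition from an imported lemma, although the original statement omits it.
\end{abstract}

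\section{Introduction}

A learner that controls an unknown system usually has to pay for information. Even for the linear quadratic regulator, worst-case regret grows with the square root of the number of interactions \citep{simchowitz2020}. The price is far lower when good control is itself informative. \citet{wang2025} made this precise for episodic control of systems that are nonlinear in both the state and the unknown parameter. If the optimal policy has positive definite Fisher information, then a brief exploration phase followed by greedy play has polylogarithmic regret.

The algorithm is simple, but its analysis has several layers. The exploration phase relies on an identification bound of \citet{lee2024}, built on the theory of \citet{ziemann2022}. The greedy phase relies on local strong convexity of the prediction error, obtained by differentiating its Hessian in both the policy and the model. Estimation error is converted into cost by a Taylor expansion from \citet{lee2024}, built on derivative estimates of \citet{wagenmaker2023}. This raises a question: \textbf{can the whole theorem, imported parts included, be proved directly in a few pages?}

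\subsection{Contribution}

We give such a proof.

\begin{theorem}[Informal; \citealp{wang2025}]
If the optimal policy is persistently exciting, then Algorithm~\ref{alg} has expected regret $O(T\log N)$ over $N$ episodes of length $T$, plus the cost of an exploration phase whose length is logarithmic in $N$.
\end{theorem}

Each of the three layers is replaced by one computation.
\begin{itemize}
\item \emph{Exploration.} We only need the least squares estimate to land in a given ball. A single exponential moment controls both the noise and the randomness of the visited states, so no separate lower isometry or complexity bound is needed (Lemma~\ref{lem:ls}).
\item \emph{Greedy play.} We only need the mean gradient step to point towards the truth. This is a scalar inequality, and Pinsker's inequality carries it from the optimal policy to the played one. Convexity is never established (Lemma~\ref{lem:grad}).
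\item \emph{Cost.} The played policy is optimal for the estimated model. Its excess cost is therefore at most a mixed difference, of first order in the policy and first order in the model. The optimizer is never differentiated (Lemma~\ref{lem:cost}).
\end{itemize}

The original statement needs one correction of substance. It places no condition on how the costs vary with the input, whereas the lemma it imports assumes three bounded input derivatives. With no such condition the statement is false, as Section~\ref{s:toy} shows. We assume a weaker, first-order condition. The complete proof is Appendix~\ref{app:main}.

\subsection{Related Work}

\paragraph{Logarithmic Regret in Adaptive Control}
For linear systems, prior knowledge of part of the dynamics can make polylogarithmic regret possible \citep{cassel2020,jedra2022}. \citet{liu2026} and \citet{vignola2026} recently tied this to identifiability of the optimal controller. For nonlinear systems that are linear in the parameter, \citet{kakade2020} and \citet{boffi2021} obtain square-root regret. The closest work is \citet{wang2025}, which contains the only proof of the present theorem that we know of. The algorithm, the theorem and the division of the analysis into three tasks are theirs.

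\paragraph{Stochastic Approximation and Certainty Equivalence}
The greedy phase is a stochastic gradient method whose data depend on the iterate. Comparing the data distribution with the one at the limit point is the standard way to analyze such methods in performative prediction \citep{mendler2020,drusvyatskiy2020}, and Lemma~\ref{lem:grad} follows that idea. The telescoping sum is that of \citet{hazan2007}. Quadratic bounds on the cost of certainty equivalence appear in \citet{mania2019} for linear systems and in \citet{wagenmaker2023} for nonlinear ones. From the latter we take the idea of differentiating the trajectory density. Subtracting the perturbed objective is a classical device of perturbation analysis \citep[Section~4.4]{bonnans2000}.

\paragraph{Learning in Dynamical Systems}
Bounding a fractional moment of the likelihood ratio and taking a union bound is a classical approach to maximum likelihood; see \citet{zhang2006}. \citet{shekhtman2025} develop it for many independent trajectories, and the martingale in Lemma~\ref{lem:ls} is the offset process used by \citet{ziemann2022}. Those works aim at sharp estimation rates. Localization at one radius takes much less.

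\subsection{Notation}

We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_{L^q}$ for moment norms, $D$ for derivatives, and $\calB(x,r)$ for a closed ball. The relation $a\lesssim b$ means $a\le c_0b$ for an absolute constant $c_0$, whose value may change between uses. All functions and selections of minimizers are taken to be measurable.

\section{Problem Formulation}

Each episode starts from the same state $x_1\in\R^{d_x}$ and evolves as
\[
x_{t+1}=f(x_t,u_t,\phi^*)+w_t,\qquad t=1,\dots,T,
\]
with inputs $u_t\in\R^{d_u}$ and independent noise $w_t\sim\mathcal N(0,\sigma^2I)$. The function $f$ is known. The parameter $\phi^*\in\R^{d_\phi}$ is unknown and satisfies $\norm{\phi^*}\le B$. Let $\E_\pi^\phi$ denote expectation when policy $\pi$ is run on the system with parameter $\phi$. Given stage costs $c_t\ge0$, put
\[
J(\pi,\phi)=\E_\pi^\phi\sum_{t=1}^Tc_t(x_t,u_t).
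\]
In episode $n$ the learner plays a policy $\pi_n$. This is either a given, possibly randomized, exploration policy $\pi_0$ or a member of a class $\Pi=\{\pi_\theta:\theta\in\R^{d_\theta}\}$ of deterministic state feedback laws. Its regret is
\[
\Regret(N)=\sum_{n=1}^N\big(J(\pi_n,\phi^*)-J^*\big),\qquad J^*=\min_{\pi\in\Pi}J(\pi,\phi^*).
\]

\subsection{Certainty Equivalent Control}

For a model $\phi$, choose $\theta^*(\phi)\in\argmin_\theta J(\pi_\theta,\phi)$. Write $\pi^*(\phi)=\pi_{\theta^*(\phi)}$ and $\theta^*=\theta^*(\phi^*)$. The loss of $\phi$ on an observed trajectory $\mathcal D$ and its prediction error under a policy $\pi$ are
\begin{align*}
l_{\mathcal D}(\phi)&=\frac1T\sum_{t=1}^T\norm{f(x_t,u_t,\phi)-x_{t+1}}^2,\\
\Err_\pi(\phi)&=\E_\pi^{\phi^*}\frac1T\sum_{t=1}^T\norm{f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*)}^2.
\end{align*}

\subsection{Assumptions}\label{s:assumptions}

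The numbering matches that of \citet{wang2025}.

\begin{assumption}[Smooth dynamics]\label{a:f}
The map $f(x,\cdot,\cdot)$ is twice continuously differentiable, and $D_uf$, $D_\phi f$, $D_uD_\phi f$ and $D^2_\phi f$ have norm at most $L_f$ everywhere.
\end{assumption}

\begin{assumption}[Smooth policies]\label{a:pi}
For every $x$, the map $\theta\mapsto\pi_\theta(x)$ is continuously differentiable and $L_\Pi$-Lipschitz.
\end{assumption}

\begin{assumption}[Regular costs]\label{a:cost}
There is $r_{\mathsf{cost}}>0$ such that for all $\phi\in\calB(\phi^*,r_{\mathsf{cost}})$:
\begin{itemize}
\item[(a)] $\E_\pi^\phi\big(\sum_tc_t(x_t,u_t)\big)^2\le T^2\Lc^2$ for all $\pi\in\{\pi_0\}\cup\Pi$;
\item[(b)] each $c_t(x,\cdot)$ is locally Lipschitz, and $\E_\pi^\phi\big(\sum_t\norm{\nabla_uc_t(x_t,u_t)}\big)^2\le T^2L_u^2$ for all $\pi\in\Pi$.
\end{itemize}
Where no gradient exists, $\norm{\nabla_uc_t(x,u)}$ means $\limsup_{v\to u}|c_t(x,v)-c_t(x,u)|/\norm{v-u}$.
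\end{assumption}

\begin{assumption}[Stable optimizer]\label{a:ce}
There is $r_{\mathsf{ce}}>0$ such that $\norm{\theta^*(\phi)-\theta^*}\le\Lce\norm{\phi-\phi^*}$ for all $\phi\in\calB(\phi^*,r_{\mathsf{ce}})$.
\end{assumption}

\begin{assumption}[Lojasiewicz exploration]\label{a:loja}
For some $\alpha\in(0,1/2]$ and all $\phi$, we have $\norm{\phi-\phi^*}\le\CL\Err_{\pi_0}(\phi)^\alpha$.
\end{assumption}

\begin{assumption}[Excitation under the optimal policy]\label{a:pe}
For some $\mu>0$ and all $v\in\R^{d_\phi}$,
\[
\E_{\pi_{\theta^*}}^{\phi^*}\frac1T\sum_{t=1}^T\norm{D_\phi f(x_t,u_t,\phi^*)v}^2\ge\mu\norm v^2 .
\]
\end{assumption}

Apart from \ref{a:cost}(b), each assumption follows from its counterpart in \citet{wang2025}. They require four derivatives of $f$ and $\pi_\theta$, three derivatives of $\theta^*(\cdot)$, a bounded $f$, and $\alpha>1/4$.

Assumption~\ref{a:cost}(b) follows from a hypothesis of Lemma~3.1 of \citet{lee2024}, which the original proof invokes. That hypothesis, their Assumption~2.3, bounds the first three input derivatives of $c_t$ by $\Lc$ and so gives $L_u=\Lc$. Costs that depend only on the state have $L_u=0$. For quadratic costs $x^\top Qx+u^\top Ru$, part (a) implies part (b) with $L_u^2=4\norm R\Lc$.

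We have also made explicit two conventions on which the original proof relies. Costs are nonnegative, so that one episode adds at most $T\Lc$ to the regret. The prediction error is defined as in \citet[Definition~2.1]{lee2024}, without the additive constant $\sigma^2d_x$. With that constant, Assumption~\ref{a:loja} would say nothing near $\phi^*$.

\section{Fast Learning}

Algorithm~\ref{alg} explores for $N_1$ episodes and fits a model by least squares. It then plays greedily, taking one projected gradient step after each episode.

\begin{algorithm}[h]
\caption{Continuous Refinement \citep{wang2025}}\label{alg}
\begin{algorithmic}[1]
\Require $\pi_0$, $\Pi$, episode counts $N_1\le N$, radius $r$, and $\mu$ from Assumption~\ref{a:pe}
\State Run $\pi_0$ for $N_1$ episodes
\State Let $\phi_0$ minimize the sum of their losses $l_{\mathcal D}$ over $\calB(0,B)$, and put $\Phi=\calB(\phi_0,r)$
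\For{$i=0,\dots,N-N_1-1$}
\State Run $\pi^*(\phi_i)$ for one episode and record the trajectory $\mathcal D$
\State Let $\phi_{i+1}$ be the projection of $\phi_i-\frac{8}{\mu(i+1)}\nabla l_{\mathcal D}(\phi_i)$ onto $\Phi$
\EndFor
\end{algorithmic}
\end{algorithm}

To state the guarantee with explicit thresholds, define
\begin{gather*}
\kappa=L_\Pi\Lce,\qquad s=\frac{L_f\sqrt T}{\sigma},\qquad
\rho=\min\Big\{r_{\mathsf{ce}},\ r_{\mathsf{cost}},\ \frac{\sqrt{d_x}}{s},\ \frac{\mu}{L_f^2(3+3\kappa+\kappa s)}\Big\},\\
K=\frac{\kappa d_xL_f^3(L_f+\sigma)}{\mu^2},\qquad
Z=\frac{N^2TL_fB\,(2L_fB+\sigma\sqrt{d_x})}{\sigma^2}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:f}--\ref{a:pe} hold. Run Algorithm~\ref{alg} with $0<r\le\rho/2$ and
\begin{equation}\label{eq:burn}
N_1\ge2\Big(\frac{\CL}{r}\Big)^{1/\alpha}\Big(\frac{8\sigma^2}{T}+L_f^2r^2\Big)\big(\log(2eN)+d_\phi\log(1+Z)\big).
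\end{equation}
Then
\[
\E[\Regret(N)]\le c_0K(\Lc+L_u)\,T\log(eN)+T(N_1+1)\Lc .
\]
\end{theorem}

Let $r_0$ be the value of $\rho/2$ at $T=1$. The radius $r=r_0T^{-1/2}$ is admissible for every $T$, and with it the right side of \eqref{eq:burn} equals
\[
2(\CL/r_0)^{1/\alpha}(8\sigma^2+L_f^2r_0^2)\big(\log(2eN)+d_\phi\log(1+Z)\big)\,T^{1/(2\alpha)-1}.
\]
These are the scalings of the original theorem. The smallest allowed $N_1$ gives regret $O(T^{1/(2\alpha)}\log(eNT))$, which is the original corollary.

Theorem~\ref{thm:main} also covers every radius admitted in Appendix~B.2 of \citet{wang2025}. In our notation, the condition there makes $2r$ at most each of
\[
r_{\mathsf{ce}},\qquad r_{\mathsf{cost}},\qquad\frac{\sqrt{d_x}}s,\qquad\frac{\mu}{32L_f^2},\qquad\frac{\mu}{L_f^2\kappa(4+2s\sqrt{d_x})}.
\]
The last two give $2rL_f^2(3+3\kappa+\kappa s)\le(\frac3{32}+\frac34)\mu<\mu$, so $2r\le\rho$. As in that appendix, the thresholds involve both $\sigma$ and $\sigma^{-1}$, and $N_1$ is matched to the chosen radius.

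The factor $K$ contains $L_\Pi\Lce$. The coefficient produced by the original proof depends on these constants too, but the original statement lists only $d_x,\sigma,L_f,\Lc$ and $\mu^{-1}$. Under the cost smoothness assumed by \citet{lee2024}, that form of the bound holds as well.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, suppose also that each $\nabla_uc_t(x,\cdot)$ is $\Lc$-Lipschitz, that $r\le1/\big(K^2(1+\kappa)(1+s)\big)$, and that $N_1\ge K^2\log(eN)$. Then
\[
\E[\Regret(N)]\le c_0\Lc\,T\log(eN)+TN_1\Lc .
\]
\end{corollary}

The extra conditions preserve the scalings of $r$ and $N_1$ in $T$ and $N$. Appendix~\ref{app:main} proves the theorem and Appendix~\ref{app:cor} proves the corollary.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Except with probability $1/N$, the ball $\Phi$ contains $\phi^*$. In that case every gradient step has a drift towards $\phi^*$, and the gradient has second moment $O(1/T)$. Telescoping gives $\sum_i\E\norm{\phi_i-\phi^*}^2=O(T^{-1}\log N)$. Playing $\pi^*(\phi_i)$ has excess cost $O(T^2\norm{\phi_i-\phi^*}^2)$, so the greedy phase contributes $O(T\log N)$.
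\end{proof}

\section{A Toy Example}\label{s:toy}

The following example shows that Assumption~\ref{a:cost}(b) cannot be deleted. It plays no part in the proof of Theorem~\ref{thm:main}.

Let all dimensions equal one, $T=2$ and $\sigma=B=1$. Take $f(x,u,\phi)=\phi$, constant policies $\pi_\theta\equiv\theta$, zero input during exploration, $c_1=0$, and
\[
c_2(x,u)=\int_{\sin x}^u(y-\sin x)\,|y|^{-1/2}e^{-|y|}\,dy .
\]
This cost is bounded, continuous and nonnegative. With $m(\phi)=\E\sin(\phi+w_1)=e^{-1/2}\sin\phi$, the objective $J(\pi_\theta,\phi)$ equals
\[
\int_0^\theta\big(y-m(\phi)\big)|y|^{-1/2}e^{-|y|}\,dy
\]
up to a term free of $\theta$. Its unique minimizer is $\theta^*(\phi)=m(\phi)$, and its derivative there exists and vanishes. Hence all six assumptions as printed in \citet{wang2025} hold for every $\phi^*\in[-1,1]$, with $\alpha=1/2$ and $L_f=L_\Pi=\Lce=\CL=\mu=r_{\mathsf{ce}}=r_{\mathsf{cost}}=1$. Yet when $\phi^*=0$,
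\begin{equation}\label{eq:cusp}
J(\pi^*(\phi),0)-J^*\gtrsim|\phi|^{3/2}\qquad\text{for }|\phi|\le2 .
\end{equation}

\begin{proposition}\label{prop}
In this example let $\phi^*=0$, fix $0<r\le\rho/2$, and let $N_1\le N/4$ satisfy \eqref{eq:burn}. Then $\E[\Regret(N)]\gtrsim N^{1/4}$ for all large $N$.
\end{proposition}

The proof is in Appendix~\ref{app:toy}.

\section{Conclusion}

The logarithmic regret of Algorithm~\ref{alg} follows from one exponential moment, one application of Pinsker's inequality and one mixed difference. All three use the Gaussian noise, so other noise laws would need further work. It would also be interesting to know whether the argument extends to a nonlinear form of controller identifiability, a direction raised by \citet{vignola2026}.

\begin{thebibliography}{18}

\bibitem[Boffi et~al.(2021)]{boffi2021}
N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine. Regret bounds for adaptive nonlinear control. In \emph{L4DC}, 2021.

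\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Cassel et~al.(2020)]{cassel2020}
A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, 2020.

\bibitem[Drusvyatskiy and Xiao(2020)]{drusvyatskiy2020}
D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. arXiv:2011.11173, 2020.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Jedra and Proutiere(2022)]{jedra2022}
Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{AISTATS}, 2022.

\bibitem[Kakade et~al.(2020)]{kakade2020}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.

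\bibitem[Lee et~al.(2024)]{lee2024}
B.~D. Lee, I.~Ziemann, G.~J. Pappas, and N.~Matni. Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030, version of August 2024.

\bibitem[Liu(2026)]{liu2026}
Z.~Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

\bibitem[Mania et~al.(2019)]{mania2019}
H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019.

\bibitem[Mendler-D\"unner et~al.(2020)]{mendler2020}
C.~Mendler-D\"unner, J.~C. Perdomo, T.~Zrnic, and M.~Hardt. Stochastic optimization for performative prediction. In \emph{NeurIPS}, 2020.

\bibitem[Shekhtman et~al.(2025)]{shekhtman2025}
E.~Shekhtman, Y.~Zhou, I.~Ziemann, N.~Matni, and S.~Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.

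\bibitem[Simchowitz and Foster(2020)]{simchowitz2020}
M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020.

\bibitem[Vignola et~al.(2026)]{vignola2026}
L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

\bibitem[Wagenmaker et~al.(2023)]{wagenmaker2023}
A.~Wagenmaker, G.~Shi, and K.~Jamieson. Optimal exploration for model-based RL in nonlinear systems. In \emph{NeurIPS}, 2023.

\bibitem[Wang et~al.(2025)]{wang2025}
J.~Wang, B.~D. Lee, I.~Ziemann, and N.~Matni. Logarithmic regret for nonlinear control. In \emph{L4DC}, PMLR 283:552--565, 2025. Extended version: arXiv:2501.10261.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

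\bibitem[Ziemann and Tu(2022)]{ziemann2022}
I.~Ziemann and S.~Tu. Learning with little mixing. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Fast Learning}\label{app:main}

\subsection{Three Lemmas}

Suppose each vector $\xi_t$ is determined before $w_t$ is drawn. Put $M=\sum_t\ip{\xi_t}{w_t}$ and $V=\sum_t\norm{\xi_t}^2$. Integrating out $w_T,\dots,w_1$ in turn gives
\begin{equation}\label{eq:mgf}
\E\exp\big(\lambda M-\lambda^2\sigma^2V/2\big)=1\qquad(\lambda\in\R).
\end{equation}
If $\norm{\xi_t}\le\bar\xi$ for all $t$, then $M$ is sub-Gaussian with variance proxy $\sigma^2\bar\xi^2T$, and so
\begin{equation}\label{eq:mom}
\norm M_{L^8}\lesssim\sigma\bar\xi\sqrt T .
\end{equation}
For a fixed model $\phi$ we write
\[
\Delta=\phi-\phi^*,\qquad\delta=\norm\Delta,\qquad h_t=f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*).
\]
Assumption~\ref{a:f} gives $\norm{h_t}\le L_f\delta$.

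\begin{lemma}[Exploration]\label{lem:ls}
Under Assumptions~\ref{a:f} and~\ref{a:loja}, condition \eqref{eq:burn} implies $\Prob(\phi^*\notin\Phi)\le1/N$.
\end{lemma}

\begin{proof}
Let $S=\{\phi\in\calB(0,B):\norm{\phi-\phi^*}\ge r\}$. Summing over all exploration steps, define
\[
Q(\phi)=\frac1{8\sigma^2}\sum\big(\norm{h_t-w_t}^2-\norm{w_t}^2\big).
\]
The least squares estimate satisfies $Q(\phi_0)\le Q(\phi^*)=0$. It therefore suffices to show that $Q>0$ on $S$ with probability at least $1-1/N$.

Fix $\phi\in S$ and take $\xi_t=h_t$. One episode contributes $(V-2M)/(8\sigma^2)$ to $Q(\phi)$. By Cauchy--Schwarz and \eqref{eq:mgf} with $\lambda=1/(2\sigma^2)$,
\[
\Big(\E\,e^{\frac{2M-V}{8\sigma^2}}\Big)^2
\le\E\,e^{\frac{M}{2\sigma^2}-\frac{V}{8\sigma^2}}\cdot\E\,e^{-\frac V{8\sigma^2}}
=\E\,e^{-\frac V{8\sigma^2}}
\le1-\frac{T(\delta/\CL)^{1/\alpha}}{8\sigma^2+TL_f^2\delta^2}.
\]
The last step uses $e^{-y}\le1-y/(1+y)$, the bound $V\le TL_f^2\delta^2$, and $\E V=T\Err_{\pi_0}(\phi)\ge T(\delta/\CL)^{1/\alpha}$. Since $1/\alpha\ge2$, the final fraction increases with $\delta$. Let $\gamma$ be its value at $\delta=r$. The episodes are independent, so Markov's inequality gives
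\[
\Prob\big(Q(\phi)\le1\big)\le e\cdot\E\,e^{-Q(\phi)}\le e^{1-\gamma N_1/2}.
\]

On $\calB(0,B)$ the function $Q$ is Lipschitz with constant $\Lambda=\frac{L_f}{4\sigma^2}\sum(2L_fB+\norm{w_t})$, and $\E\Lambda\le Z/(4BN)$. Put $\varepsilon=2B/Z$. By the usual volume bound, $S$ contains an $\varepsilon$-net of itself with at most $(1+2B/\varepsilon)^{d_\phi}=(1+Z)^{d_\phi}$ points. If $Q\le0$ somewhere on $S$, then either $\varepsilon\Lambda>1$ or $Q\le1$ at a net point. This has probability at most
\[
\frac1{2N}+(1+Z)^{d_\phi}e^{1-\gamma N_1/2}.
\]
Condition \eqref{eq:burn} says exactly that the second term is at most $1/(2N)$.
\end{proof}

\begin{lemma}[Greedy play]\label{lem:grad}
Let Assumptions~\ref{a:f}, \ref{a:pi}, \ref{a:ce} and~\ref{a:pe} hold, and let $\delta\le\rho$. Run $\pi^*(\phi)$ on the true system to obtain $\mathcal D$, and put $g=\nabla l_{\mathcal D}(\phi)$. Then
\[
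\E\norm g^2\le\frac{16L_f^2\sigma^2d_x}T\qquad\text{and}\qquad\E\ip g\Delta\ge\frac\mu2\delta^2 .
\]
\end{lemma}

\begin{proof}
With $H_t=D_\phi f(x_t,u_t,\phi)$ we have $g=\frac2T\sum_tH_t^\top(h_t-w_t)$. The terms $H_t^\top w_t$ are martingale differences with second moment at most $L_f^2\sigma^2d_x$. Since $\delta\le\sqrt{d_x}/s$,
\[
\norm g_{L^2}\le2L_f^2\delta+2L_f\sigma\sqrt{d_x/T}\le4L_f\sigma\sqrt{d_x/T}.
\]

For the second claim, let $z_t=D_\phi f(x_t,\pi_{\theta^*}(x_t),\phi^*)\Delta$. At any state, the played and optimal inputs differ by at most $\kappa\delta$. Hence both $H_t\Delta$ and $h_t=\int_0^1D_\phi f(x_t,u_t,\phi^*+b\Delta)\Delta\,db$ lie within $L_f(1+\kappa)\delta^2$ of $z_t$. All three vectors have norm at most $L_f\delta$, so
\[
\tfrac12\E\ip g\Delta=\E\frac1T\sum_t\ip{H_t\Delta}{h_t}\ge\E F-2L_f^2(1+\kappa)\delta^3,
\qquad F=\frac1T\sum_t\norm{z_t}^2 .
\]
The variable $F$ depends only on the states and takes values in $[0,L_f^2\delta^2]$. Under the optimal policy its mean is at least $\mu\delta^2$, by Assumption~\ref{a:pe}.

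The two policies have Gaussian transitions whose means differ by at most $L_f\kappa\delta$. By the chain rule, the Kullback--Leibler divergence between the laws of their state sequences is at most $T(L_f\kappa\delta)^2/(2\sigma^2)=(\kappa s\delta)^2/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\E F\ge\mu\delta^2-L_f^2\delta^2\cdot\kappa s\delta/2$. Using the last entry of $\rho$, we conclude that
\[
\tfrac12\E\ip g\Delta\ge\big(\mu-L_f^2\delta(2+2\kappa+\kappa s/2)\big)\delta^2\ge\tfrac13\mu\delta^2.\qedhere
\]
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
Under Assumptions~\ref{a:f}--\ref{a:ce}, if $\delta\le\rho$ then
\[
J(\pi^*(\phi),\phi^*)-J^*\lesssim\kappa s(1+s)\,T(\Lc+L_u)\,\delta^2 .
\]
\end{lemma}

\begin{proof}
For $a,b\in[0,1]$, let $\theta(a)=\theta^*+a(\theta^*(\phi)-\theta^*)$ and $j(a,b)=J(\pi_{\theta(a)},\phi^*+b\Delta)$. The policy $\pi^*(\phi)$ is optimal for $\phi$, so $j(1,1)\le j(0,1)$. The excess cost therefore satisfies
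\begin{equation}\label{eq:four}
j(1,0)-j(0,0)\le j(1,0)-j(0,0)-j(1,1)+j(0,1).
\end{equation}

Write $j(a,b)=\int Ce^{\ell}\,dx_2\cdots dx_{T+1}$, where $C=\sum_tc_t(x_t,\pi_{\theta(a)}(x_t))$ is the cost of the state sequence and $\ell$ is its log-density:
\[
\ell=\text{const}-\frac1{2\sigma^2}\sum_t\norm{w_t}^2,\qquad w_t=x_{t+1}-m_t,\qquad m_t=f\big(x_t,\pi_{\theta(a)}(x_t),\phi^*+b\Delta\big).
\]
Hold the state sequence fixed. Then $C$ is absolutely continuous in $a$ and does not depend on $b$, so for almost every $a$,
\[
\partial_a\partial_b(Ce^\ell)=(\partial_aC\,\partial_b\ell+CW)e^\ell,\qquad W=\partial_a\ell\,\partial_b\ell+\partial_a\partial_b\ell .
\]
Integrating over the unit square gives the mixed difference of $Ce^\ell$ at the four corners. Now take absolute values and integrate over the states. By \eqref{eq:four} and Tonelli's theorem,
\begin{equation}\label{eq:mixed}
j(1,0)-j(0,0)\le\sup_{a,b}\E_{a,b}\big|\partial_aC\,\partial_b\ell+CW\big|,
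\end{equation}
where $\E_{a,b}$ is expectation under the density $e^\ell$. Moment norms below refer to this density, under which the $w_t$ are the Gaussian noise.

The derivatives of $\ell$ are
\begin{gather*}
\partial_a\ell=\sigma^{-2}\sum_t\ip{\partial_am_t}{w_t},\qquad
\partial_b\ell=\sigma^{-2}\sum_t\ip{\partial_bm_t}{w_t},\\
\partial_a\partial_b\ell=\sigma^{-2}\sum_t\big(\ip{\partial_a\partial_bm_t}{w_t}-\ip{\partial_am_t}{\partial_bm_t}\big).
\end{gather*}
The vectors $\partial_am_t$, $\partial_bm_t$ and $\partial_a\partial_bm_t$ are functions of $x_t$ with norms at most $L_f\kappa\delta$, $L_f\delta$ and $L_f\kappa\delta^2$, respectively. So \eqref{eq:mom} and Cauchy--Schwarz give
\begin{equation}\label{eq:scores}
\norm{\partial_a\ell}_{L^8}\lesssim\kappa s\delta,\qquad\norm{\partial_b\ell}_{L^8}\lesssim s\delta,\qquad\norm W_{L^4}\lesssim\kappa s(1+s)\delta^2 .
\end{equation}
Assumption~\ref{a:cost} gives $\norm C_{L^2}\le T\Lc$ and $\norm{\partial_aC}_{L^2}\le\kappa\delta\,TL_u$. Applying Cauchy--Schwarz to each term of \eqref{eq:mixed} finishes the proof.
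\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Every episode adds at most $T\Lc$ to the regret. Exploration thus contributes at most $TN_1\Lc$. By Lemma~\ref{lem:ls}, greedy play on the event $\phi^*\notin\Phi$ contributes at most $T\Lc$ in expectation.

Now condition on exploration data for which $\phi^*\in\Phi$. All iterates lie within $2r\le\rho$ of $\phi^*$, and projection onto $\Phi$ does not increase the distance to $\phi^*$. Put
\[
v_i=\E\norm{\phi_i-\phi^*}^2,\qquad A=\frac{1024L_f^2\sigma^2d_x}{\mu^2T}.
\]
Expand the square in the update, and apply Lemma~\ref{lem:grad} conditionally on $\phi_i$:
\begin{equation}\label{eq:rec}
v_{i+1}\le\Big(1-\frac8{i+1}\Big)v_i+\frac A{(i+1)^2}.
\end{equation}
Multiplying by $i+1$ gives $7v_i\le iv_i-(i+1)v_{i+1}+A/(i+1)$. The sum from $i=0$ telescopes, so $\sum_iv_i\le A\log(eN)$. Finally,
\begin{equation}\label{eq:K}
\kappa s(1+s)A=\frac{1024\,\kappa d_xL_f^3}{\mu^2}\Big(\frac{\sigma}{\sqrt T}+L_f\Big)\lesssim K .
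\end{equation}
By Lemma~\ref{lem:cost}, the greedy episodes have total expected regret at most $c_0K(\Lc+L_u)T\log(eN)$. Adding the three contributions proves the theorem. \qed

\section{Proofs of the Complementary Results}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Let $U=T\Lc$. Exploration contributes at most $N_1(U-J^*)$, and we use the spare term $N_1J^*$ to absorb $K$.

Return to the proof of Lemma~\ref{lem:cost}. A nonnegative function with $\Lc$-Lipschitz gradient satisfies $\norm{\nabla_uc_t}^2\le2\Lc c_t$. This and H\"older's inequality give
\[
\norm{\partial_aC}_{L^2}\le\kappa\delta\sqrt{2Uj(a,b)},\qquad
\norm C_{L^{4/3}}\le\norm C_{L^1}^{1/2}\norm C_{L^2}^{1/2}\le\sqrt{Uj(a,b)} .
\]
By \eqref{eq:mixed} and \eqref{eq:scores}, the excess cost is at most $c_0\kappa s(1+s)\delta^2\sqrt{U\sup j}$. The same Tonelli argument, applied to first derivatives, shows that for $\delta\le2r$,
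\[
\sup j-J^*\le\sup_{a,b}\E_{a,b}|\partial_aC+C\partial_a\ell|+\sup_{a,b}\E_{a,b}|C\partial_b\ell|
\lesssim U(1+\kappa)(1+s)r\le U/K^2 .
\]
Sum over the greedy episodes using $\sum_iv_i\le A\log(eN)$ and \eqref{eq:K}. When $\phi^*\in\Phi$, their expected regret is at most
\[
c_0\big(K\sqrt{UJ^*}+U\big)\log(eN)\le\big(K^2J^*+(c_0+c_0^2/4)U\big)\log(eN).
\]
Since $K^2\log(eN)\le N_1$, the spare term cancels the part containing $J^*$. The event $\phi^*\notin\Phi$ adds at most $U$, as before. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:toy}

Lemmas~\ref{lem:ls} and~\ref{lem:grad} and recursion \eqref{eq:rec} do not use Assumption~\ref{a:cost}. They therefore apply to the example for every $\phi^*\in[-1,1]$, with $A=512$. The recursion implies $i(i+1)v_{i+1}\le(i-1)iv_i+A$, and hence $v_i\le A/i$ for $i\ge2$.

Let $\tau=8\sqrt{A/N}$, which is at most $1$ for large $N$. Fix $N/4\le i<N/2$, and write $\Prob_\phi$ for probability when the true parameter is $\phi$. Lemma~\ref{lem:ls} and Chebyshev's inequality give
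\[
\Prob_\tau(\phi_i<\tau/2)\le\frac1N+\frac{4A}{i\tau^2}\le\frac12 .
\]
Whatever the inputs, the observations are $2N$ independent $\mathcal N(\phi^*,1)$ variables. The likelihood ratio $d\Prob_\tau/d\Prob_0$ thus has second moment $e^{2N\tau^2}=e^{128A}$ under $\Prob_0$. By Cauchy--Schwarz,
\[
\Prob_0(\phi_i\ge\tau/2)\ge e^{-128A}\,\Prob_\tau(\phi_i\ge\tau/2)^2\ge e^{-128A}/4 .
\]
Since $|\phi_i|\le1+r\le2$, inequality \eqref{eq:cusp} shows that each such episode has expected regret $\gtrsim\tau^{3/2}\gtrsim N^{-3/4}$. There are at least $N/4-1$ of them. No episode has negative regret, because the exploration policy belongs to $\Pi$. Summing gives the claim. \qed

\end{document}
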